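# Smoothing subject to the least number of local extreme values in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a function close to given data can be smooth and have few local extremes at the same time. The data are a continuous periodic function of $d$ variables, and closeness is measured by a uniform tube. We construct one function in the six times wider tube which has no more local maxima and no more local minima than any member of the original tube, an extreme plateau being counted once. Up to a constant factor it is also as smooth as any member, in each of the seminorms $\|D^m\cdot\|_p$ with $1\le m\le3$ and $p>\max(1,d/m)$. The order three is sharp: in every dimension the statement fails for all Hölder exponents above three.

## 1 Introduction

Given data $y$, we want a simple function which stays close to $y$. Majidi and Davies [13] measure simplicity by the number of local extreme values and by the functional $\int (f^{(2)})^2$. They first fix the extremes with the taut string of [2], and then minimize the functional over a tube under the resulting monotonicity constraints. This leaves a basic question: how much smoothness is lost by insisting on the least number of extremes? We answer it for uniform tubes around periodic data in any dimension. After a fixed widening of the tube the loss is bounded up to third derivatives, and unbounded in every higher Hölder norm.

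Each kind of simplicity is well understood on its own. Soft thresholding gives estimates which are as smooth as the regression function [5], but does not control their extremes. On surfaces the least number of critical points in a uniform tube was determined by Bauer, Lange and Wardetzky [1], following [6]. Their method also minimizes the number of extremes in higher dimensions [1, Section 6.6], but it works with discrete functions and does not bound derivatives.

Procedures which combine the two aims are given in [3], [11] and [13] for one variable, and in [1], [9], [10] and [16] for two or three variables. As far as we know, none of them has been shown to come within a constant factor of the unconstrained optimum of smoothness. Comonotone approximation (see e.g. [12]) gives related estimates for one variable, with the locations of the extremes prescribed. Here only their number is prescribed.

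The results are stated in Section 3. Sections 4 and 5 describe the construction, and Section 6 contains the proofs.

## 2 Tubes and local extremes

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^d$. For $y\in C(\mathbb T)$ and $\lambda>0$ the *tube* is
$$T(\lambda)=\{g\in C(\mathbb T):\|g-y\|_\infty\le\lambda\}.$$
In regression $y$ is a pilot estimate and $T(\lambda)$ is a confidence band. The tube of [13] constrains cumulative sums instead. For $d\ge2$ constraints on integrals are not suited to counting extremes, because two peaks can be joined by a ridge of arbitrarily small volume.

A *local maximum* of $g$ is a connected component of some set $\{g\ge a\}$ on which $g\equiv a$. We write $N^+(g)$ for the number of local maxima and put $N^-(g)=N^+(-g)$. For Morse functions these are the usual numbers. As for the taut string, a flat top counts once and a flat step on a slope does not count.

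We shall often use the following observation for nonempty open sets $A$:
$$\text{if } \sup_A g>\sup_{\partial A}g,\text{ then $A$ contains a local maximum of $g$.}\tag{2.1}$$
Indeed, $a=\sup_Ag$ is attained in $A$. The component of $\{g\ge a\}$ through a maximizer misses $\partial A$, and so lies in $A$.

## 3 The smoothing problem

Our main result is the following. We put $\|D^mg\|_p=\infty$ if $g\notin W^{m,p}$.

**Theorem 3.1** *Let $d\ge1$ and $K\ge d+2$ be integers. For every $y\in C(\mathbb T)$ and $\lambda>0$ there is a function $h\in C^K(\mathbb T)\cap T(6\lambda)$ such that for every $g\in T(\lambda)$:*

*(a) $N^+(h)\le N^+(g)$ and $N^-(h)\le N^-(g)$;*

*(b) $\|D^mh\|_p\le C\|D^mg\|_p$ for $m=1,2,3$ and $\max(1,d/m)<p\le\infty$;*

*(c) $\|D^kh\|_\infty\le C\lambda^{1-k/3}\|D^3g\|_\infty^{k/3}$ for $3\le k\le K$.*

*The constant $C$ depends only on $d$, $K$ and, in (b), on $p$.*

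The function $h$ does not depend on $g$, $m$ or $p$. It therefore competes in (a) with the member of the tube which has the fewest extremes, however rough, and in (b) with the smoothest member, however many extremes that has. The constant does not depend on the number or position of the extremes. Part (b) covers the thin plate energy $\int|D^2h|^2$ for $d\le3$, which for $d=1$ is the functional of [13]. It covers $\|D^3h\|_\infty$ for all $d$.

The next theorem gives the limits of such a result. For $\gamma>0$ and $k=\lceil\gamma\rceil-1$, let $[h]_\gamma$ be the Hölder seminorm of $D^kh$ with exponent $\gamma-k$.

**Theorem 3.2** *(a) Let $d\ge1$, $\gamma>3$ and $\mu\ge1$. There are data $y=y_\lambda$, bounded in every $C^k$ as $\lambda\to0$, and a number $c>0$ with the following property. For small $\lambda$ the tube $T(\lambda)$ contains a function with one local maximum, but every $h\in T(\mu\lambda)$ with $N^+(h)=1$ satisfies*
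$$[h]_\gamma\ge c\lambda^{1-\gamma/3}.$$

*(b) Let $d\ge2$ and $1\le\mu<2$. There are data $y_n$ whose tubes $T(1)$ all contain one fixed trigonometric polynomial and some function with one local maximum, and which have the following property. If $\|h_n-y_n\|_\infty\le\mu$ and $N^+(h_n)=1$, then $\|D^mh_n\|_p\to\infty$ whenever $p\ge1$ and $mp>d$.*

Thus the power of $\lambda$ in Theorem 3.1(c) is optimal. By the Sobolev embedding, Theorem 3.1(b) fails whenever $m-d/p>3$, whatever fixed factor replaces $6$. For $d\ge2$ the factor $6$ cannot be replaced by one below $2$.

We do not determine the best factor, and we do not treat $m\ge4$ with $m-d/p\le3$ or domains with boundary. The function $h$ has flat pieces and need not be a Morse function. The constant $C$ is large, and the construction is not meant as a numerical method.

### 3.1 Regression

**Corollary 3.3** *Let $y$ be a continuous estimate of $f\in C(\mathbb T)$, and let $h$ be given by Theorem 3.1. On the event $\|y-f\|_\infty\le\lambda$ we have*
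$$\|h-f\|_\infty\le7\lambda,\qquad N^\pm(h)\le N^\pm(f),\qquad\|D^mh\|_p\le C\|D^mf\|_p$$
*for all $m,p$ as in Theorem 3.1(b). If $f$ has finitely many local extremes and $\lambda$ is below a positive threshold depending on $f$, then $N^\pm(h)=N^\pm(f)$ on this event.*

Suppose for example that $f$ lies in a known Hölder ball of exponent $\gamma$ and is observed with Gaussian noise on a grid of $n$ points. A kernel estimate allows $\lambda\asymp(\log n/n)^{\gamma/(2\gamma+d)}$ with probability tending to one, so $h$ keeps the optimal uniform rate [14].

## 4 Local reduction

If $\max y-\min y\le12\lambda$, a constant $h$ proves Theorem 3.1. From now on we assume $\max y-\min y>12\lambda$. We also rescale $y$ so that $\lambda=20J$, where $J=J(d)$ is the integer defined below.

We begin with a decomposition of Calderón–Zygmund type, as used in Whitney extension problems [7]. Let $r(x)$ be the supremum of all $r\le1/4$ for which some polynomial $P$ of degree at most two satisfies $|y-P|\le\lambda+1$ on $B(x,r)$. The function $r$ is positive and $1$-Lipschitz. Put $\rho=r/100$.

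Choose a maximal family of disjoint balls $B(x_i,\rho_i/3)$ in $\mathbb T$, where $\rho_i=\rho(x_i)$. By maximality the balls $B_i=B(x_i,\rho_i)$ cover $\mathbb T$. On the concentric ball $10B_i$ we have $0.9\rho_i\le\rho\le1.1\rho_i$. Comparing volumes shows that each $10B_i$ meets fewer than $J(d)$ others. We can therefore assign colours $1,\dots,J$ so that the balls $10B_i$ of one colour are disjoint.

Choose polynomials $P_i$ of degree at most two with $|y-P_i|\le\lambda+1$ on $50B_i$. Let $(\pi_i)$ be a smooth partition of unity with $\pi_i$ supported in $2B_i$ and $|D^k\pi_i|\le C\rho_i^{-k}$. Put $u=\sum\pi_iP_i$. If $2B_j$ meets $2B_i$, then $|P_j-P_i|\le2\lambda+2$ on $2B_i$. Hence
$$\|u-y\|_\infty\le\lambda+1,\qquad|D^k(u-P_i)|\le C\rho_i^{-k}\ \text{ on }B_i\quad(0\le k\le K).\tag{4.1}$$

We call $v\in C^K(\mathbb T)$ *admissible* if $\rho^k|D^k(v-u)|$ is bounded by a constant for $0\le k\le K$. Here and below a *constant* depends only on $d$, $K$ and the constants in the hypotheses at hand. The construction has a number of stages depending only on $d$, so in the end all its constants depend only on $d$ and $K$.

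**Lemma 4.1** *Every admissible $h$ satisfies (b) and (c) of Theorem 3.1.*

We write $\Gamma v=\rho|\nabla v|$. When working on one ball $B=B_i$ we always use the coordinates $(x-x_i)/\rho_i$. Then $10B$ becomes $B(0,10)$, and $\Gamma v$ and $|\nabla v|$ agree up to a factor $2$. In these coordinates an admissible $v$ has bounded derivatives of orders $3,\dots,K$.

The gradient and Hessian of $v$ are not bounded, and this is the main difficulty. A narrow ridge cannot be flattened by an admissible change; only the height of its crest can be altered. The next lemma separates the crest from the steep directions. It is a quantitative relative of the splitting lemma [8]. We fix a smooth radial function $0\le\tau\le1$ with $\tau(x)=1$ for $|x|\le2$ and $\tau(x)=0$ for $|x|\ge3$, and use it in all dimensions.

**Lemma 4.2** *Let $M\ge1$, $0<\theta\le1$, and let $W$ be a positive nondecreasing function. There is $L^*=L^*(d,K,M,\theta,W)$ with the following property. If $v\in C^K(B(0,10))$ and $|D^kv|\le M$ for $3\le k\le K$, then one of two cases holds.*

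*(i) $|\nabla v|\ge1/\theta$ on $B(0,2)$.*

*(ii) There are orthogonal coordinates $x=(s,z)$, a number $L\le L^*$, a point $z_0$ with $|z_0|\le3$ and a $C^{K-1}$ map $\zeta(s)$ with $|\zeta-z_0|\le\theta/4$ as follows. Put*
$$Z=\{|s|\le4,\ |z|\le6\},\qquad x^*=(s,\zeta(s)),\qquad\phi(s)=v(x^*).$$
*Then $\phi\in C^K$, $|D^k\phi|\le L$ for $1\le k\le K$, and for $x\in Z$*
$$\nabla v(x^*)=(\nabla\phi(s),0),\qquad|\nabla_zv(x)|\ge32\theta^{-2}|x-x^*|.\tag{4.2}$$
*Moreover, let $\omega(s)$ have $C^K$ norm at most $W(L)$, and put*
$$\tilde v(x)=v(x)+\omega(s)\,\tau\big(4(z-z_0)/\theta\big),\qquad\tilde\phi=\phi+\omega.\tag{4.3}$$
*Then for $x\in Z$ and all $\xi$ on the segment $[x^*,x]$*
$$|x-x^*|\le\theta|\nabla\tilde v(x)|,\quad|\tilde v(\xi)-\tilde\phi(s)|\le\theta^2|\nabla\tilde v(x)|^2,\quad|\nabla\tilde\phi(s)|\le2|\nabla\tilde v(x)|.\tag{4.4}$$

Either group of coordinates may be empty. The cutoff in (4.3) equals $1$ if $|x-x^*|\le\theta/4$ and $0$ if $|x-x^*|\ge\theta$. Our functions $\omega$ will vanish for $|s|\ge3$, so $\tilde v-v$ is supported in the interior of $Z\subset10B$.

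A *sweep* over one colour applies (4.3) on every ball of that colour which is in case (ii), and does nothing on those in case (i). If $\theta$ and $W$ depend only on constants, a sweep preserves admissibility.

## 5 Cutting and terracing

We change $u$ in three steps. Let $\mathbb L=\mathbb Z+\frac12$ and $0<c\le1/4$. We call $v$ *$c$-transversal* if no point satisfies both $\Gamma v\le c$ and $\operatorname{dist}(v,\mathbb L)\le c$. We call it *transversal* if this holds with a constant $c$.

The first step uses Yomdin's quantitative Sard theorem [17] together with Donaldson's device of treating one colour at a time [4].

**Lemma 5.1** *There is an admissible transversal $v$ with $\|v-u\|_\infty\le1$.*

For an integer $R\ge0$ consider the components of the sets $\{v>a\}$, $a\in\mathbb L$, which contain a point with $v>a+R$. Let $\nu_R^+(v)$ be the largest number of pairwise disjoint sets among them, and put $\nu_R^-(v)=\nu_R^+(-v)$. The second step cuts one layer off every peak. It is a smooth counterpart of the removal of peaks in mathematical morphology [15].

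**Lemma 5.2** *(cutting) Let $v$ be admissible and transversal, with $\max v-\min v>1$. There is an admissible transversal $w$ with $v-1.1\le w\le v$ such that for all $R\ge0$*
$$\nu_R^+(w)\le\nu_{R+1}^+(v),\qquad\nu_R^-(w)\le\nu_R^-(v).$$

Cutting does not control the extremes which lie between two consecutive levels of $\mathbb L$. The third step removes the superfluous ones all at once.

**Lemma 5.3** *(terracing) Let $v$ be admissible and transversal. There is an admissible $h$ with $\|h-v\|_\infty\le J/2$ whose critical values are all integers, and which satisfies $N^\pm(h)\le\nu_0^\pm(v)$.*

When one ball is flattened, the cutoff could create new critical values in balls treated earlier. We prevent this by maintaining an inequality of Łojasiewicz type, $\Gamma v\ge\Lambda\langle v\rangle^\alpha$, with a large $\Lambda$. Here $\langle t\rangle=\operatorname{dist}(t,\mathbb Z)$. This requires a special homotopy from the identity to a staircase. Subscripts of $\Psi$ denote partial derivatives.

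**Lemma 5.4** *For $\alpha\in[\frac12,1)$ there are $\tilde\alpha\in(\alpha,1)$ and $\kappa\in(0,1]$, depending only on $\alpha$ and $K$, as follows. For every $\varepsilon\in(0,\frac14]$ there is a $C^K$ function $\Psi(t,\sigma)$ on $\mathbb R\times[0,2]$, nondecreasing in $t$, such that*

- *$\Psi(t,0)=t$, $\ \Psi(t+1,\sigma)=\Psi(t,\sigma)+1$, and $\Psi(t,\sigma)=t$ for $t\in\frac12\mathbb Z$;*
- *for all $t$ and $\sigma$,*
$$\langle t\rangle^\alpha\Psi_t\ge\kappa\max\big(|\Psi_\sigma|,\langle\Psi\rangle^{\tilde\alpha}\big);\tag{5.1}$$
- *for $\sigma=2$ we have $\Psi_t\ge\kappa\varepsilon^{-1}\langle\Psi\rangle^{\tilde\alpha}$, and $\Psi\in\mathbb Z$ whenever $\operatorname{dist}(t,\mathbb L)\ge\varepsilon$.*

It is essential that $\kappa$ does not depend on $\varepsilon$.

## 6 Proofs

We use two standard facts about $C^2$ functions on $\mathbb T$.

**(F1)** Let $A$ be a component of $\{v>b\}$ and let $a>b$. If no critical point in $A$ has value at most $a$, then $A\cap\{v>a\}$ is connected. Indeed, the gradient flow pushes any path in $A$ into $\{v>a\}$.

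**(F2)** Let $b$ be a regular value of all $v_t=(1-t)v+tw$, $0\le t\le1$. Then an isotopy of $\mathbb T$ carries $\{v>b\}$ and $\{v<b\}$ to the corresponding sets of $v_t$. It is the flow of $(v-w)\nabla v_t/|\nabla v_t|^2$, cut off away from $\{v_t=b\}$. One isotopy serves for any discrete set of such values $b$. If $w\le v$, it follows that the inclusions $\{w>b\}\subset\{v>b\}$ and $\{v<b\}\subset\{w<b\}$ induce bijections of components.

**Proof of Theorem 3.1:** Let $v$ be given by Lemma 5.1 and put $R=4\lambda+4$. By (4.1), every $g\in T(\lambda)$ satisfies $\|g-v\|_\infty\le R/2$. Let $A$ be a component of $\{v>a\}$ containing a point with $v>a+R$. Then $g>a+R/2$ at that point and $g\le a+R/2$ on $\partial A$. By (2.1) and symmetry,
$$\nu_R^\pm(v)\le N^\pm(g).$$

Apply Lemma 5.2 $R$ times, starting from $v$, and call the result $w_1$. Apply it $R$ more times, starting from $-w_1$, and call the result $-w_2$. The first series lowers the function and the second raises it. Hence all functions between $v$ and $w_2$ lie within
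$$\lambda+2+1.1R=5.4\lambda+6.4\le6\lambda-1$$
of $y$. In particular their oscillation exceeds $1$, as the lemma requires. We obtain
$$\nu_0^+(w_2)\le\nu_0^+(w_1)\le\nu_R^+(v),\qquad\nu_0^-(w_2)\le\nu_R^-(w_1)\le\nu_R^-(v).$$

Lemma 5.3 applied to $w_2$ gives an admissible $h$ satisfying (a). Since $\lambda=20J$, we have $\|h-y\|_\infty\le5.4\lambda+6.4+J/2\le6\lambda$. Lemma 4.1 gives (b) and (c). □

**Proof of Lemma 4.1:** Let $g\in T(\lambda)\cap W^{m,p}$ and fix $q$ with $\max(1,d/m)<q<p$. Constants in this proof may depend on $p$ and $q$. For $x\in B_i$ put $r=r(x)$ and $B_x=B(x,4\sqrt d\,r)\subset\mathbb R^d$. Let $G(x)^q$ be the mean of $|D^mg|^q$ over $B_x$. By the Sobolev–Poincaré inequality, some polynomial $Q$ of degree less than $m$ satisfies
$$|g-Q|\le Cr^mG(x)\quad\text{on }B_x.$$

If $r<1/4$, the definition of $r$ forces $\sup_{B_x}|g-Q|>1$, because $\deg Q\le2$. If $r=1/4$, then $B_x$ contains a period cell, and the periodic Sobolev inequality gives $10\lambda\le\max g-\min g\le CG(x)$. In both cases
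$$r^{-m}\le CG(x).\tag{6.1}$$

On $B_i\subset B_x$ we now have $|P_i-Q|\le2\lambda+1+Cr^mG(x)\le Cr^mG(x)$. Since $D^mQ=0$, it follows that $|D^mP_i|\le CG(x)$ there. Admissibility, (4.1) and (6.1) give $|D^mh(x)|\le CG(x)$. The Hardy–Littlewood maximal theorem in $L^{p/q}$ yields (b).

For $k\ge3$ we have $|D^kh|\le Cr^{-k}$, and (6.1) gives $r^{-3}\le C\|D^3g\|_\infty$. Undoing the normalization of $\lambda$ gives (c). □

**Proof of Lemma 4.2:** In this proof $C$ depends only on $d$ and $K$. We shall meet finitely many requirements that a number $A>\ell$ be large in terms of $\ell,d,K,M,\theta,W$. Let $F(\ell)$ satisfy all of them, and put $\ell_0=1$, $\ell_{j+1}=F(\ell_j)$.

Rotate so that $D^2v(0)$ is diagonal. One of the intervals $(\ell_j,\ell_{j+1})$, $0\le j\le2d$, contains none of the $2d$ numbers $|\partial_iv(0)|$, $|\partial_i^2v(0)|$. Call it $(\ell,A)$. Let $z$ consist of the coordinates with $|\partial_i^2v(0)|\ge A$, and $s$ of the others. Taylor's formula gives
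$$\nabla_sv=b+H_1s+E_1(x),\qquad\nabla_zv=H(z-z_0)+E_2(x).$$
Here $\|H_1\|\le\ell$, $\|H^{-1}\|\le1/A$, and $E_1,E_2$ have $C^{K-1}$ norm at most $CM$. If $|z_0|>3$ or some $|b_i|\ge A$, then $|\nabla v|\ge A-2\ell-CM$ on $B(0,2)$. This is case (i) for large $A$.

Otherwise $|z_0|\le3$ and $|b|\le\sqrt d\,\ell$. For large $A$ and $|s|\le4$, the map $z\mapsto z_0-H^{-1}E_2(s,z)$ is a contraction of $\{|z|\le6\}$. Let $\zeta(s)$ be its fixed point. By implicit differentiation, $\zeta-z_0$ has $C^{K-1}$ norm at most $\theta/4$ for large $A$. We have $\nabla_zv(x^*)=0$, and so
$$\nabla\phi(s)=\nabla_sv(x^*)=b+H_1s+E_1(x^*).$$
This is bounded in $C^{K-1}$ by $L=C(\ell+M)$, which does not depend on $A$. We take $L^*=C(\ell_{2d}+M)$.

For $x\in Z$ put $e=|H(z-\zeta(s))|\ge A|x-x^*|$. At $\xi=x^*+t(x-x^*)$, $0\le t\le1$, we have
$$|\nabla_zv(\xi)-tH(z-\zeta(s))|\le CM|x-x^*|\le e/4.$$
Hence
$$|\nabla_zv(x)|\ge\tfrac34e,\qquad|v(\xi)-\phi(s)|\le2e^2/A,\qquad|\nabla_sv(x)-\nabla\phi(s)|\le CMe/A.$$
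The first inequality gives (4.2) for large $A$.

Now replace $v,\phi$ by $\tilde v,\tilde\phi$. If $|x-x^*|<\theta/4$, the three left sides do not change. Otherwise they change by at most $CW(L)/\theta$, while $e\ge A\theta/4$. In both cases, for large $A$,
$$|\nabla_z\tilde v(x)|\ge e/2,\qquad|\tilde v(\xi)-\tilde\phi(s)|\le\theta^2e^2/4,\qquad|\nabla_s\tilde v(x)-\nabla\tilde\phi(s)|\le e/2.$$
Together with $|x-x^*|\le e/A\le\theta e/2$ these imply (4.4). □

**Proof of Lemma 5.1:** We use the following result of Yomdin [17]. Let $P$ be a polynomial of degree less than $K$ on a ball of radius at most $1$ in $\mathbb R^d$. Then the values of $P$ on $\{|\nabla P|\le\delta\}$ are covered by $C(d,K)$ intervals of length $\delta$.

Start from $v_0=u$. Suppose $v_l$ is admissible, and $c_l$-transversal on the balls of the first $l$ colours. Let $B$ have colour $l+1$ and let $0<\delta\le1/4$. Cover $B$ by $C\delta^{-d/(K-1)}$ balls of radius $\delta^{1/(K-1)}$ with centres in $B$. On each of them the Taylor polynomial of degree $K-1$ approximates $v_l$ and its gradient within $C\delta$. So the values of $v_l$ on $B\cap\{\Gamma v_l\le\delta\}$ are covered by $C\delta^{-d/(K-1)}$ intervals of length $C\delta$.

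The numbers $b\in[0,1]$ for which $v_l+b$ is not $\delta$-transversal on $B$ therefore have measure at most $C\delta^{1-d/(K-1)}$. Choose a constant $\varepsilon\le1/J$ so small that adding $b\tau$ with $0\le b\le\varepsilon$ changes $v_l$ and $\Gamma v_l$ by at most $c_l/2$. Since $K\ge d+2$, we can then choose a constant $\delta$ for which the exceptional measure is below $\varepsilon$.

Add $b\tau$ with a nonexceptional $b\le\varepsilon$ on each ball of colour $l+1$. This gives $v_{l+1}$, with $c_{l+1}=\min(\delta,c_l/2)$. Take $v=v_J$. □

**Proof of Lemma 5.2:** Let $v$ be $c$-transversal. A *cap* of level $a\in\mathbb L$ is a component of $\{v>a\}$ on which $v\le a+1$. There are finitely many caps, because the levels are regular. For each cap let $\Omega$ be the component of $\{v>a-c\}$ containing it. Whenever $\Omega$ and $a$ appear together, $a$ is the level of $\Omega$.

By (F1), $\Omega\cap\{v>a\}$ is the cap. The maximum of $v$ on $\Omega$ is a critical value, so
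$$a-c<v<a+1-c\quad\text{on }\Omega.\tag{6.2}$$
Thus the sets $\Omega$ are disjoint. None of them is all of $\mathbb T$, so each has a nonempty boundary, on which $v=a-c$.

Fix a smooth $\eta\ge0$ with $\eta(t)=0$ for $t\le-3c/4$, and $-3c/4\le t-\eta(t)\le-c/2$ for $t\ge-3c/4$. Put $v_0=v$. Obtain $v_{l+1}$ from $v_l$ by a sweep over colour $l+1$, with
$$\omega(s)=\begin{cases}-\tau(s)\,\eta(\phi(s)-a)&\text{if $x^*$ lies in some }\Omega,\\0&\text{otherwise.}\end{cases}$$
The functions $v_l$ decrease with $l$. Hence $\phi(s)\le v(x^*)$, and $\omega$ vanishes when $x^*$ is near $\partial\Omega$. So $\omega$ is $C^K$, with norm at most some $W(L)$ depending only on $L,c,d,K$. The constant $\theta$ of the sweep is chosen below.

Put $\delta=c/(20J)$. We prove the following by induction, with suitable constants $c_l$.

1) $v_l\ge v-1.1$.

2) $v_l\le a-c/2$ at all points of $\Omega$ which lie in a ball of the first $l$ colours.

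3) If $\Gamma v_l(x)\le c_l$, then either $\operatorname{dist}(v_l(x),\mathbb L)\ge c-l\delta$, or $x$ lies in some $\Omega$ and $v_l(x)\ge a-3c/4-l\delta$.

For $l=0$ these hold with $c_0=c$.

*The first point.* If $v_{l+1}(x)\ne v_l(x)$, then $|x-x^*|\le\theta$, $x^*\in\Omega$ and $v_{l+1}(x^*)\ge a-3c/4>v(x^*)-1$. The gradient of $v-v_l$ is bounded by a constant $C$, so
$$(v-v_{l+1})(x)\le(v-v_l)(x^*)+C\theta-\omega(s)=(v-v_{l+1})(x^*)+C\theta\le1+C\theta.$$
We choose $\theta\le1$ with $C\theta\le0.1$.

*The second point.* Let $B$ have colour $l+1$, and let $x\in B\cap\Omega$ with $v_l(x)>a-c/2$. Any curve from $x$ along which $v_l$ increases stays in $\Omega$, since $v\ge v_l$. By (6.2), $v_l$ gains less than $1$ along it. This excludes case (i), in which a gradient curve of length one gains at least $1$.

In case (ii), follow $\dot z=\nabla_zv_l(s,z)$ from $x$ with $s$ fixed. By (4.2) the curve cannot cross the shell $5\le|z|\le6$. It therefore converges to the only stationary point $x^*$, and by (4.2) it gains at least $16\theta^{-2}|x-x^*|^2$. Hence $x^*\in\Omega$, $\phi(s)\ge v_l(x)$ and $|x-x^*|<\theta/4$. It follows that
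$$v_{l+1}(x)=v_l(x)+\omega(s)\le\phi(s)-\eta(\phi(s)-a)\le a-c/2.$$

*The third point.* We prove it, with index $l+1$, for every convex combination $\tilde v$ of $v_l$ and $v_{l+1}$. This amounts to using $t\omega$ in (4.3), $0\le t\le1$. Only points $x$ of a cylinder $Z$ need attention. Choose $c_{l+1}\le c_l/8$ with $4c_{l+1}^2\le\delta$, and let $\Gamma\tilde v(x)\le c_{l+1}$. By (4.4),
$$|\nabla\tilde\phi(s)|\le4c_{l+1},\qquad|\tilde v-\tilde\phi(s)|\le\delta\ \text{ on }[x^*,x].$$
If $x^*\in\Omega$ and $\phi(s)\ge a-3c/4$, then also $\tilde\phi(s)\ge a-3c/4$. Otherwise $\omega=0$ near $s$, so $\Gamma v_l(x^*)\le c_l$ and the induction hypothesis applies at $x^*$. In either event $x^*$ and the value $\tilde\phi(s)$ satisfy one of the alternatives in 3) with index $l$.

Passing from $x^*$ to $x$ changes the value by at most $\delta$. In the second alternative $v\ge\tilde v>a-c$ on the segment, so $x\in\Omega$. This completes the induction.

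Put $w=v_J$. By 2) and 3), a point with $\Gamma w\le c_J$ satisfies
$$\operatorname{dist}(w,\mathbb L)\ge0.95c,\quad\text{or it lies in some $\Omega$ and }\ a-0.8c\le w\le a-c/2.\tag{6.3}$$
So $w$ is transversal. By 3) and (6.2), the numbers in $\mathbb L-7c/8$ are regular values of all the convex combinations above, and (F2) applies to them in each sweep. Fix $a\in\mathbb L$ and put $b=a-7c/8$. We draw two conclusions.

*(α) Let $A$ be a component of $\{v>a\}$. Then $A\cap\{w>a\}$ is empty if $A$ is a cap, and connected otherwise.* The first claim is 2). For the second, let $\hat A\supset A$ be the component of $\{v>b\}$. By (F1), $\hat A\cap\{v>a\}=A$. By (F2), $\hat A\cap\{w>b\}$ is one component of $\{w>b\}$. The set $\hat A$ meets no $\Omega$ of level $a$, so by (6.3) it contains no critical point of $w$ with value in $(b,a]$. By (F1) the set $\hat A\cap\{w>a\}=A\cap\{w>a\}$ is connected.

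*(β) Every component $D$ of $\{w<a\}$ meets $\{v<a\}$.* Suppose that $\min_Dw\ge b$. By (6.3) a minimizer lies in some $\Omega$ of level $a$. By 2) the closure of $\Omega$ lies in $D$. But $w\le a-c<b$ on $\partial\Omega$, a contradiction. So $D$ contains a component of $\{w<b\}$, and by (F2) a point with $v<b$.

Now let $A_i'$ be disjoint components of sets $\{w>a_i\}$, $a_i\in\mathbb L$, each containing a point $p_i$ with $w(p_i)>a_i+R$. Let $A_i\supset A_i'$ be the component of $\{v>a_i\}$. By (α), the component of $\{v>a_i+R\}$ through $p_i$ is not a cap, so $v>a_i+R+1$ somewhere in $A_i$. If $A_i$ meets $A_j$ and $a_i\le a_j$, then $A_j\subset A_i$. By (α) we get $A_j'\subset A_i\cap\{w>a_i\}=A_i'$, so $i=j$. This proves $\nu_R^+(w)\le\nu_{R+1}^+(v)$.

Finally, let a component of $\{w<a\}$ contain a point with $w<a-R$. By (β) at the level $a-R$, it contains a point with $v<a-R$. It then contains the whole component of $\{v<a\}$ through that point. This proves $\nu_R^-(w)\le\nu_R^-(v)$. □

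**Proof of Lemma 5.4:** In this proof the constants depend only on $\alpha$ and $K$. Let $S(t)$ be the multiple of $\int_0^t\sin^{2K}(\pi x)\,dx$ with $S(1)=1$. It is odd, $S(t+1)=S(t)+1$, and on $[0,\frac12]$ we have $S'\asymp t^{2K}$ and $S\asymp t^{2K+1}$. Put
$$\tilde\alpha=\frac{2K+\alpha}{2K+1},\qquad\text{so that }\ \tilde\alpha-\alpha=2K(1-\tilde\alpha).$$
Fix an integer $n\ge2K/(1-\alpha)$. Let $\beta:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. The function $\Psi-t$ will be odd and $1$-periodic in $t$, so it suffices to check the inequalities for $0\le t\le\frac12$.

For $0\le\sigma\le1$ put $b=\beta(1-\sigma)^n$ and $\Psi=bt+(1-b)S(t)$. With $D=b+t^{2K}$ we have $\Psi_t\asymp D$ and $\Psi\le CtD$. Therefore
$$|\Psi_\sigma|\le Cb^{1-1/n}t\le CD^{1-1/n}t^{2K/n}t^\alpha\le Ct^\alpha D,$$
$$\Psi^{\tilde\alpha}\le Ct^\alpha t^{2K(1-\tilde\alpha)}D^{\tilde\alpha}\le Ct^\alpha D.$$

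For $1\le\sigma\le2$ put $q=(\frac12-\varepsilon)\beta(\sigma-1)^n$, so that $|q'|\le Cq^{1-1/n}\le Cq^\alpha$. For $0\le t\le1$ let $x$ be $(t-q)/(1-2q)$ truncated to $[0,1]$, and put $\Psi=S(x)$. Extend by $\Psi(t+1,\sigma)=\Psi(t,\sigma)+1$. The derivatives of $S$ of orders $1,\dots,2K$ vanish at the integers, so $\Psi$ is $C^K$. Both definitions give $S(t)$ near $\sigma=1$.

For $t\le q$ the functions $\Psi$, $\Psi_t$ and $\Psi_\sigma$ vanish. For $q<t\le\frac12$ we have $x\le t$ and $\Psi_t=S'(x)/(1-2q)$. Hence
$$|\Psi_\sigma|=(1-2x)|q'|\Psi_t\le Ct^\alpha\Psi_t,\qquad\Psi^{\tilde\alpha}\le Cx^{2K+\alpha}\le C(1-2q)\,t^\alpha\Psi_t.$$
This proves (5.1). At $\sigma=2$ we have $1-2q=2\varepsilon$, which gives the last assertion. □

**Proof of Lemma 5.3:** Put $\alpha_0=\frac12$. Given $\alpha_l$, let $\alpha_{l+1}$ and $\kappa_l$ be the numbers $\tilde\alpha$ and $\kappa$ of Lemma 5.4. Put $\Lambda_{l+1}=\kappa_l\Lambda_l/18$, where $\Lambda_0\ge1$ is so large that $\kappa_l\Lambda_l\ge8\|\nabla\tau\|_\infty$ for all $l<J$. Let $U_l$ be the union of the balls $(2-l/N)B_i$ of the first $l$ colours, with $N=J$. Thus $U_0=\emptyset$ and $U_J=\mathbb T$.

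Starting from $v_0=v$, we construct admissible $c_l$-transversal functions $v_l$ with
$$\Gamma v_l\ge\Lambda_l\langle v_l\rangle^{\alpha_l}\quad\text{on }U_l.\tag{6.4}$$
Given $v_l$, take $\Psi$ from Lemma 5.4 with $\alpha=\alpha_l$ and $\varepsilon=c_l/\Lambda_0$, and write $\kappa=\kappa_l$. Let $\tilde v=v_{l+1}$ result from a sweep over colour $l+1$, with $\theta=1/(4J\Lambda_0)$ and
$$\tilde\phi(s)=\Psi(\phi(s),2\tau(s)),\qquad\omega=\tilde\phi-\phi.$$
Since $\Psi-t$ is periodic, the $C^K$ norm of $\omega$ is at most some $W(L)$ which depends only on $L$ and constants. Since $\Psi$ is monotone and fixes $\frac12\mathbb Z$, we have $|\omega|\le\frac12$.

*The inequality (6.4) persists.* Let $x\in U_{l+1}$. If $x$ lies in no cylinder, then $\tilde v=v_l$ near $x$. In that case either $x\in U_l$, or $x\in2B$ for a ball in case (i) and $\Gamma v_l(x)\ge\Lambda_0$. Both possibilities give the claim.

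Now let $x$ lie in the cylinder of $B$. We may assume $|\nabla\tilde v(x)|\le2\Lambda_0$, so that $|x-x^*|\le1/(2J)$ by (4.4). We show that
$$|\nabla\tilde\phi(s)|\ge\tfrac14\kappa\Lambda_l\langle\tilde\phi(s)\rangle^{\tilde\alpha}.\tag{6.5}$$

If $x\in2B$, then $\tau=1$ near $s$. Either $\tilde\phi(s)\in\mathbb Z$, or $\operatorname{dist}(\phi(s),\mathbb L)<\varepsilon\le c_l$. In the latter case $|\nabla\phi(s)|\ge c_l/2$ by transversality and (4.2). The last assertion of Lemma 5.4 then gives (6.5).

If $x\notin2B$, then $x\in(2-(l+1)/J)B_j$ for a ball $B_j$ of an earlier colour. The radius of $B$ is at most $2\rho_j$, so $x^*\in U_l$. Thus $|\nabla\phi(s)|\ge\frac12\Lambda_l\langle\phi(s)\rangle^\alpha$. By (5.1) and the choice of $\Lambda_0$,
$$|\nabla\tilde\phi|\ge\Psi_t|\nabla\phi|-2|\Psi_\sigma||\nabla\tau|\ge\tfrac14\Lambda_l\langle\phi\rangle^\alpha\Psi_t\ge\tfrac14\kappa\Lambda_l\langle\tilde\phi\rangle^{\tilde\alpha}.$$
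This proves (6.5).

Since $\frac12\le\tilde\alpha\le1$, it follows from (4.4) and (6.5) that
$$\langle\tilde v(x)\rangle^{\tilde\alpha}\le\langle\tilde\phi(s)\rangle^{\tilde\alpha}+|\tilde v(x)-\tilde\phi(s)|^{1/2}\le\Big(\frac8{\kappa\Lambda_l}+\theta\Big)|\nabla\tilde v(x)|\le\frac{18}{\kappa\Lambda_l}\Gamma\tilde v(x).$$
This is (6.4) with index $l+1$.

*Transversality persists.* Let $x\in Z$ and $a\in\mathbb L$ satisfy $\Gamma\tilde v(x)\le\delta$ and $|\tilde v(x)-a|\le\delta$, where $\delta$ is small. By (4.4), $|\nabla\tilde\phi(s)|\le4\delta$ and $|\tilde\phi(s)-a|\le2\delta$. We have $\Psi(a,\cdot)=a$, and by (5.1) $\Psi_t\ge\kappa/4$ wherever $|\Psi-a|\le\frac14$. Hence $|\phi(s)-a|\le8\delta/\kappa\le c_l$, and so $|\nabla\phi(s)|\ge c_l/2$.

Since $\Psi_\sigma(a,\cdot)=0$, we also have $|\Psi_\sigma|\le C\delta$ at $(\phi(s),2\tau(s))$. Therefore
$$4\delta\ge|\nabla\tilde\phi(s)|\ge\kappa c_l/8-C\delta.$$
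This is false for a small constant $\delta\le c_l$, which we take as $c_{l+1}$.

*The levels in $\mathbb L$ stay regular between $v_l$ and $v_{l+1}$.* Apply (4.4) with $t\omega$, $0\le t\le1$. A critical point in $Z$ with value $a\in\mathbb L$ would give a critical point $s$ of $(1-t)\phi+t\tilde\phi$ with value $a$. The numbers $\tilde\phi(s)-a$ and $\phi(s)-a$ have the same sign, so $\phi(s)=a$. The gradient at $s$ is then $(1-t+t\Psi_t)\nabla\phi(s)\ne0$, a contradiction. By (F2), $\nu_0^\pm(v_{l+1})=\nu_0^\pm(v_l)$.

Put $h=v_J$. Then $\|h-v\|_\infty\le J/2$, and by (6.4) all critical values of $h$ are integers. It remains to count its extremes.

A local maximum $Y$ of $h$ consists of critical points, so its height $j$ is an integer. Let $A_Y\supset Y$ be the component of $\{h>j-\frac12\}$. By (F1) the sets $A_Y\cap\{h>t\}$, $j-\frac12<t<j$, are connected. Their closures are nested compact connected sets, with intersection $A_Y\cap\{h\ge j\}$. This intersection is therefore connected, and so equals $Y$.

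Thus $A_Y$ determines $Y$, and $j-\frac12<h\le j$ on $A_Y$. Distinct local maxima consequently have disjoint sets $A_Y$. This shows $N^+(h)\le\nu_0^+(h)=\nu_0^+(v)$. The same argument applies to $-h$. □

**Proof of Theorem 3.2:** Write $x=(x_1,x')$ and $\psi(x')=\sum_{i\ge2}(1-\cos2\pi x_i)$.

(a) Put $\lambda=\varepsilon^3$, $Q(t)=t^3-\varepsilon^2t$ and $y=Q(\sin2\pi x_1)-\psi$. Replacing $Q$ by $0$ on $[-\varepsilon,\varepsilon]$ makes it nondecreasing and gives a function $g\in T(\lambda)$. Every point is joined to $(\frac14,0)$ by a path along which $g$ does not decrease. Hence $N^+(g)=1$.

Let $h\in T(\mu\lambda)$. For small $\varepsilon$, (2.1) gives a local maximum of $h$ in $\{\frac18<x_1<\frac38\}$. Suppose that $[h]_\gamma<c\varepsilon^{3-\gamma}$, and put
$$w(\xi)=\varepsilon^{-3}(h-y)(\varepsilon\xi/2\pi).$$
Then $|w|\le\mu$ on $\mathbb R^d$ and $[w]_\gamma\le c+o(1)$. The interpolation inequality $\|\nabla w\|_\infty\le C\|w\|_\infty^{1-1/\gamma}[w]_\gamma^{1/\gamma}$ gives $|\nabla w|\le\frac14$ if $c$ and $\varepsilon$ are small.

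On the ball with centre $(-\frac12,0)$ and radius $\frac12$ we have
$$\varepsilon^{-3}y(\varepsilon\xi/2\pi)=\xi_1^3-\xi_1-(1+o(1))\frac{|\xi'|^2}{2\varepsilon}+o(1).$$
This is $\frac38+o(1)$ at the centre and at most $o(1)$ on the boundary. The values of $w$ on the ball differ from its value at the centre by at most $\frac18$. By (2.1), $h$ has a second local maximum near the origin.

(b) Put $u=2+2\cos4\pi x_1-\psi$ and $e_n=(1-\cos4\pi x_1)e^{-n\psi}\in[0,2]$. Let $y_n=u-1+e_n$ and $g_n=u-2+2e_n$. Both $u$ and $g_n$ lie within $1$ of $y_n$. The function $g_n$ equals $2$ on the circle $x'=0$ and decreases as $\psi$ increases, so $N^+(g_n)=1$.

Suppose that $\|D^mh_n\|_p$ is bounded along a subsequence. Since $mp>d$, a further subsequence converges uniformly to some $h$. We have $|h-u+1|\le\mu$ for $x'\ne0$, and by continuity everywhere. So $h\ge3-\mu$ at $(0,0)$ and $(\frac12,0)$, while $h\le\mu-1$ on $\{x_1=\pm\frac14\}$. As $\mu<2$, (2.1) gives $N^+(h_n)\ge2$ for large $n$ in the subsequence, a contradiction. □

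**Proof of Corollary 3.3:** The inequalities follow from Theorem 3.1 with $g=f$. Let $Y_1,\dots,Y_k$ be the local maxima of $f$, with heights $a_i$. As $\varepsilon\downarrow0$, the component of $\{f\ge a_i-\varepsilon\}$ containing $Y_i$ decreases to $Y_i$. For some $\varepsilon>0$ these components are therefore disjoint, and so are the components $A_i\supset Y_i$ of $\{f>a_i-\varepsilon\}$. If $14\lambda<\varepsilon$, each $A_i$ contains a local maximum of $h$ by (2.1). Local minima are treated in the same way. □

## Bibliography

1. U. Bauer, C. Lange and M. Wardetzky. Optimal topological simplification of discrete functions on surfaces. *Discrete and Computational Geometry*, 47:347–377, 2012. arXiv:1001.1269.
2. P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29:1–65, 2001.
3. P. L. Davies, A. Kovac and M. Meise. Nonparametric regression, confidence regions and regularization. *Annals of Statistics*, 37:2597–2625, 2009.
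4. S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *Journal of Differential Geometry*, 44:666–705, 1996.
5. D. L. Donoho. De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, 41:613–627, 1995.
6. H. Edelsbrunner, D. Morozov and V. Pascucci. Persistence-sensitive simplification of functions on 2-manifolds. *Proceedings of the 22nd Symposium on Computational Geometry*, 127–134, 2006.
7. C. Fefferman. A sharp form of Whitney's extension theorem. *Annals of Mathematics*, 161:509–577, 2005.
8. D. Gromoll and W. Meyer. On differentiable functions with isolated critical points. *Topology*, 8:361–369, 1969.
9. D. Günther, A. Jacobson, J. Reininghaus, H.-P. Seidel, O. Sorkine-Hornung and T. Weinkauf. Fast and memory-efficient topological denoising of 2D and 3D scalar fields. *IEEE Transactions on Visualization and Computer Graphics*, 20:2585–2594, 2014.
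10. A. Jacobson, T. Weinkauf and O. Sorkine. Smooth shape-aware functions with controlled extrema. *Computer Graphics Forum*, 31(5), 2012.
11. A. Kovac. Smooth functions and local extreme values. *Computational Statistics and Data Analysis*, 51:5155–5171, 2007.
12. D. Leviatan and I. O. Shevchuk. Shape preserving approximation of periodic functions – Conclusion. arXiv:2402.06103, 2024.
13. A. Majidi and L. Davies. Nonparametric regression subject to a given number of local extreme value. University of Essen.
14. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.
15. L. Vincent. Morphological grayscale reconstruction in image analysis: applications and efficient algorithms. *IEEE Transactions on Image Processing*, 2:176–201, 1993.
16. T. Weinkauf, Y. Gingold and O. Sorkine. Topology-based smoothing of 2D scalar fields with $C^1$-continuity. *Computer Graphics Forum*, 29:1221–1230, 2010.
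17. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.
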